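# STRONG CONVERGENCE OF A VISCOSITY ISHIKAWA PROCESS AND CLOSED FACES OF THE UNIT BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Su and Wu proved that a viscosity Ishikawa process in a uniformly smooth Banach space converges to a common fixed point of two nonexpansive mappings with $F(T_1T_2)=F(T_1)\cap F(T_2)\ne\emptyset$. They assumed that the inner weights $\gamma_n$ tend to zero. We show that, under their other control conditions, a limit $\gamma\in(0,1)$ can be allowed for all such pairs if and only if every face of the unit ball is closed. If some face is not closed, then any prescribed $F_\sigma$ subset of $(0,1]$ is the set of constant weights for which the process fails for a suitable such pair. We also prove that a Banach space has closed faces exactly when, on each compact convex set, the nonexpansive mappings with a given fixed point set form a convex set. In $q$-uniformly smooth spaces, an error bound for $T_1T_2$ with exponent greater than $1/q$ can replace the condition on faces, while the exponent $1/q$ cannot.

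## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B$ and normalized duality mapping $J$, and $C$ is a nonempty closed convex subset of $E$. We write $F(T)$ for the fixed point set of $T:C\to C$, and $\Pi_C$ for the set of contractions of $C$ into itself. The modulus of smoothness of $E$ is
$$\rho(\tau)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\Big\}.$$
The space is uniformly smooth if $\rho(\tau)/\tau\to0$ as $\tau\to0$. In that case $J$ is single-valued and uniformly continuous on bounded sets. The space is $q$-uniformly smooth, $1<q\le2$, if $\rho(\tau)\le c\tau^q$ for some constant $c$.

In such spaces Moudafi's viscosity method [9] rests on the following theorem, which is due to Reich [12] for constant $f$.

**Theorem 1.1** (Xu [16]). *Let $E$ be uniformly smooth, let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $f\in\Pi_C$. As $t\to0$, the solution of $u_t=tf(u_t)+(1-t)Tu_t$ converges strongly to the unique $x^*\in F(T)$ such that $\langle x^*-f(x^*),J(x^*-p)\rangle\le0$ for all $p\in F(T)$.*

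Extending work of Kim and Xu [7], Qin, Su and Wu [11] considered two nonexpansive mappings $T_1,T_2:C\to C$ and the process
$$
\begin{cases}
z_n=\gamma_nx_n+(1-\gamma_n)T_2x_n,\\
y_n=\beta_nx_n+(1-\beta_n)T_1z_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,
\end{cases}\tag{1.1}
$$
where $x_0\in C$, $f\in\Pi_C$, $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\in[0,1]$. Put $F=F(T_1)\cap F(T_2)$. Their assumption on the pair, of a type used by Bauschke [3], is
$$F(T_1T_2)=F\ne\emptyset. \tag{H}$$
Their control conditions include

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $\sum_n(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|)<\infty$.

Under (C2) the limits $\beta=\lim\beta_n$ and $\gamma=\lim\gamma_n$ exist.

**Theorem 1.2** (Qin, Su and Wu [11]). *Let $E$ be uniformly smooth. Assume (H), (C1), (C2) and $\beta=\gamma=0$. Then $\{x_n\}$ converges strongly to the point $x^*\in F$ satisfying*
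$$\langle x^*-f(x^*),J(x^*-p)\rangle\le0,\qquad p\in F. \tag{1.2}$$

The one-mapping corollaries in [11] take $\gamma_n=1$, the opposite end of the range. This suggests a question: *does Theorem 1.2 remain true for $0<\gamma<1$?* The mapping that governs the process is then no longer $T_1T_2$ but
$$S_\gamma=T_1\big(\gamma I+(1-\gamma)T_2\big).$$
The classical tool for identifying the fixed points of such mappings is the following.

**Theorem 1.3** (Bruck [4]). *Let $E$ be strictly convex and let $T_1,\dots,T_N:C\to C$ be nonexpansive with a common fixed point. If $\lambda_i>0$ and $\sum_i\lambda_i=1$, then $F(\sum_i\lambda_iT_i)=\bigcap_iF(T_i)$.*

In strictly convex spaces the same argument applies to $S_\gamma$, $0<\gamma<1$, and to $W$-mappings; see Takahashi and Shimoji [14]. A uniformly smooth space, however, need not be strictly convex. If the unit sphere contains a segment $[a_1,a_2]$, then the mappings $T_iy=\|y\|a_i$ have only the common fixed point $0$, while every $S_\gamma$ fixes $a_1$. This pair violates (H), so the issue is whether (H) can take the place of strict convexity.

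Some related results do not assume strict convexity. Suzuki [13] described the common fixed points of commutative semigroups by invariant means, when $C$ is compact, or when $C$ is weakly compact and $E$ has the Opial property. Uniqueness criteria for the fixed point of a single mapping were given by Akian, Gaubert and Nussbaum [1] for semidifferentiable mappings, and by Lins [8] for polyhedral norms.

In this paper, we answer the question by a geometric condition that is necessary and sufficient. A *face* of $B$ is a convex set $G\subset B$ such that $a,b\in G$ whenever $a,b\in B$, $0<\theta<1$ and $\theta a+(1-\theta)b\in G$. We say that $E$ *has closed faces* if every face of $B$ is norm closed.

Since $G=B\cap\operatorname{aff}G$, finite-dimensional faces are closed. Hence all strictly convex spaces and all finite-dimensional spaces have closed faces. On the other hand, let $X$ be a smooth normed plane whose unit circle contains a maximal segment $[a,b]$, $a\ne b$. Then $\ell_2(X)$ is uniformly smooth. The points $(2^{-k/2}\xi_k)_{k\ge1}$ with $\xi_k\in[a,b]$, and $\xi_k=a$ for all large $k$, form a face that is not closed.

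We prove that Theorem 1.2 extends to $0<\gamma<1$ exactly when $E$ has closed faces (Theorem 2.3). Sufficiency follows from a general statement on finite families of mappings (Theorem 2.1). To our knowledge this statement is new even for general finite-dimensional norms. Necessity follows from a construction that works in every Banach space with a non-closed face (Theorem 2.2).

Our use of invariant intersections of two touching balls goes back to Bruck's proof that fixed point sets are metrically convex [4]. The closest earlier argument known to us is that of Lins [8], who uses invariant faces of small polyhedral balls.

The first three lemmas below are known.

**Lemma 1.1.** *If $E$ is smooth, then $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ for all $x,y\in E$.*

**Lemma 1.2** (Xu [15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n+e_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $e_n\ge0$ and $\sum e_n<\infty$. Then $a_n\to0$.*

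**Lemma 1.3** (Ekeland [5]). *Let $\varphi\ge0$ be a continuous function on a nonempty complete metric space. Then there is a point $p$ such that $\varphi(p')+d(p,p')>\varphi(p)$ for all $p'\ne p$.*

The next lemma isolates what the method of [11, 16] gives for general $\gamma$.

**Lemma 1.4.** *Let $E$ be uniformly smooth. Assume (C1), (C2), $\beta<1$ and $F(S_\gamma)=F\ne\emptyset$. Then the process (1.1) converges strongly to the solution $x^*\in F$ of (1.2).*

*Proof.* Let $\kappa\in(0,1)$ be a Lipschitz constant of $f$, and put $t_n=(1-\kappa)\alpha_n$. For $p\in F$ we have $\|y_n-p\|\le\|x_n-p\|$. By induction,
$$\|x_n-p\|\le\max\{\|x_0-p\|,\ \|f(p)-p\|/(1-\kappa)\}.$$
Subtracting consecutive instances of (1.1), we therefore find a constant $M$ with
$$\|x_{n+1}-x_n\|\le(1-t_n)\|x_n-x_{n-1}\|+M(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|+|\gamma_n-\gamma_{n-1}|).$$
Lemma 1.2 gives $x_{n+1}-x_n\to0$. Since $x_{n+1}-y_n\to0$ and $\beta<1$, it follows that $x_n-S_{\gamma_n}x_n\to0$. Hence $x_n-S_\gamma x_n\to0$.

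Let $u_t\to x^*$ be the path of Theorem 1.1 for $T=S_\gamma$. Pairing the identity $u_t-x_n=t(f(u_t)-x_n)+(1-t)(S_\gamma u_t-x_n)$ with $J(u_t-x_n)$ yields
$$t\langle f(u_t)-u_t,J(x_n-u_t)\rangle\le\|S_\gamma x_n-x_n\|\,\|u_t-x_n\|.$$
Divide by $t$, let $n\to\infty$, and then let $t\to0$. The uniform continuity of $J$ on bounded sets gives $\limsup_n\langle f(x^*)-x^*,J(x_n-x^*)\rangle\le0$. Since $x^*\in F$, Lemma 1.1 gives
$$\|x_{n+1}-x^*\|^2\le(1-t_n)\|x_n-x^*\|^2+2\alpha_n\langle f(x^*)-x^*,J(x_{n+1}-x^*)\rangle .$$
By Lemma 1.2, $x_n\to x^*$. ∎

We now describe faces in terms of an order. For $j\in E^*$ with $\|j\|=1$, put
$$P_j=\{y\in E:\|y\|\le j(y)\},\qquad G_j=\{e\in B:j(e)=1\}.$$
The set $P_j$ is a closed convex cone on which the norm equals $j$, and $G_j$ is the set of its unit vectors. Once $j$ is fixed, $y\le y'$ means $y'-y\in P_j$. A nonempty face other than $B$ misses the open unit ball, so it lies in some $G_j$ by the Hahn–Banach theorem.

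For $z\in G_j$, let
$$G(z)=\{e\in G_j:\ e\le Mz\text{ for some }M>0\}.$$
This convex set is a face. Indeed, if $e=\theta a+(1-\theta)b\in G(z)$ with $a,b\in B$ and $0<\theta<1$, then $a,b\in G_j$, $a\le e/\theta$ and $b\le e/(1-\theta)$. It is also the smallest face containing $z$. For if $e\in G_j$ and $e\le Mz$ with $M>1$, then $z$ is a proper convex combination of $e$ and $(Mz-e)/(M-1)\in G_j$.

This description, and uniform bounds like the one in the next lemma, are familiar from the theory of compact convex sets; compare Alfsen [2].

**Lemma 1.5.** *The space $E$ has closed faces if and only if, for every $j$ of norm one and every $z\in G_j$, there is $M>0$ such that $e\le Mz$ for all $e\in G(z)$.*

*Proof.* Suppose that $G(z)$ is closed but no such $M$ exists. Choose $e_n\in G(z)$ with $e_n\not\le4^nz$. Then $e=\sum_{n\ge1}2^{-n}e_n$ belongs to $G(z)$, say $e\le Mz$. This gives $e_n\le2^ne\le2^nMz$, a contradiction for large $n$.

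Conversely, suppose that the bounds exist, so that every $G(z)$ is closed. Assume that some face $G\subset G_j$ is not closed. Take $e_1\in G$ and $a_1=1$. Given $s_n=\sum_{k\le n}a_ke_k$ with $e_k\in G$ and $a_k>0$, the point $s_n/\|s_n\|$ lies in $G$. The closed face $G(s_n/\|s_n\|)$ is a proper subset of $G$, so we can choose $e_{n+1}\in G$ outside it. Then $ns_n-e_{n+1}\notin P_j$. Since $P_j$ is closed, there is $\delta_n>0$ such that
$$e_{n+1}\not\le ns\quad\text{whenever }\|s-s_n\|\le\delta_n.$$
Put $a_{n+1}=2^{-n}\min\{\delta_1,\dots,\delta_n\}$ and continue.

The sum $s=\sum_ka_ke_k$ satisfies $\|s-s_n\|\le\delta_n$, so $e_{n+1}\not\le ns$ for every $n$. However, $e_{n+1}\le s/a_{n+1}$, so $e_{n+1}\in G(s/\|s\|)$. This contradicts the bound at $z=s/\|s\|$. ∎

For $p,x\in E$ and $0<t<\|x-p\|$, define
$$L_t(p,x)=\{y\in E:\ \|y-p\|\le t,\ \|y-x\|\le\|x-p\|-t\}.$$
This set is bounded, closed and convex, and it meets the segment $[p,x]$. Both inequalities are equalities on it.

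**Lemma 1.6.** *Let $E$ have closed faces. Suppose that $z=\theta a+(1-\theta)b$, $0<\theta<1$, and $\|a-p\|=\|b-p\|=\|z-p\|>0$. Then*
$$L_t(p,a)\cup L_t(p,b)\subset L_t(p,z)$$
*for all sufficiently small $t>0$.*

*Proof.* We may assume that $p=0$ and $\|z\|=1$. Choose $j$ with $z\in G_j$. Then $a,b\in G_j$. For $e\in G_j$ and $y\in L_t(0,e)$, equality holds throughout
$$1=j(y)+j(e-y)\le\|y\|+\|e-y\|\le1.$$
It follows that
$$L_t(0,e)=\{y:\ 0\le y\le e,\ j(y)=t\}.$$
Let $M$ be the bound of Lemma 1.5 at $z$. If $y\in L_t(0,a)$, then $y\le a\le z/\theta$, so $y/t\in G(z)$. Hence $y\le tMz\le z$ whenever $t\le1/M$. The same argument applies to $b$. ∎

**Lemma 1.7.** *Suppose that $B$ has a face that is not closed. Then there are $j$ of norm one and isometries $c_1,c_2:[0,1]\to P_j$ with $c_i(0)=0$ such that the paths $v_\gamma=\gamma c_1+(1-\gamma)c_2$ satisfy*
$$v_\gamma(t)\le v_\eta(s)\iff \gamma=\eta\ \text{ and }\ t\le s \tag{1.3}$$
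*for all $\gamma,\eta\in[0,1]$ and $s,t\in(0,1]$.*

*Proof.* By Lemma 1.5 there are $j$ and $z\in G_j$ such that $M(e)=\min\{M:e\le Mz\}$ is unbounded on $G(z)$. For $e\in G(z)$, the vector $b=e/M(e)$ satisfies $0\le b\le z$ and $z/2-b\notin P_j$. By separation there is $\phi\in E^*$, nonnegative on $P_j$, with $\phi(z)/2<\phi(b)\le\phi(z)$. In particular $\phi(z)>0$, and we normalize so that $\phi(z)=1$.

The norm $\|b\|=1/M(e)$ can be made arbitrarily small. We may therefore choose such pairs $(b_k,\phi_k)$ inductively so that $u_k=k!\,b_k$ satisfies
$$\|u_k\|\le2^{-k},\qquad \phi_l(u_k)\le2^{-k}\quad(l<k).$$
Since $\phi_k(b_l)\le\phi_k(z)=1$, we obtain
$$\phi_k(u_k)>\frac{k!}{2},\qquad \sum_{l\ne k}\phi_k(u_l)\le1+\sum_{l<k}l!=o(k!).$$
Multiply the $u_k$ with odd index by one positive constant, and those with even index by another, so that
$$\sum_{k\text{ odd}}\|u_k\|=\sum_{k\text{ even}}\|u_k\|=1.$$
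After this rescaling put $\psi_k=\phi_k/\phi_k(u_k)$. Then
$$\psi_k(u_k)=1,\qquad\sum_{l\ne k}\psi_k(u_l)\to0. \tag{1.4}$$

For $i=1,2$, divide $(0,1]$ from right to left into consecutive intervals $\Delta_k$, $k\equiv i\pmod 2$, of lengths $|\Delta_k|=\|u_k\|$. Set
$$c_i(t)=\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\frac{|\Delta_k\cap(0,t]|}{|\Delta_k|}\,u_k .$$
For $t\le s$, the vector $c_i(s)-c_i(t)$ lies in $P_j$, and $j$ takes the value $s-t$ on it. Thus $c_i$ is an isometry, and the implication from right to left in (1.3) holds.

For fixed $t>0$, all but finitely many coefficients in the series for $c_i(t)$ equal $1$. By (1.4), $\psi_k(v_\gamma(t))$ tends to $\gamma$ along odd $k$ and to $1-\gamma$ along even $k$. Hence $v_\gamma(t)\le v_\eta(s)$ forces $\gamma\le\eta$ and $1-\gamma\le1-\eta$, so $\gamma=\eta$. Applying $j$ gives $t\le s$. ∎

Two more definitions are needed. The set $C$ has the *hereditary fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point. This holds if $C$ is compact, if $E$ is finite-dimensional, or if $E$ is uniformly smooth; see [6]. According to the recent preprint [10], which we do not use, it holds in every reflexive space.

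A *composite scheme* in $T_1,\dots,T_N$ is a family $\{W_\lambda:\lambda\in[0,1]^\nu\}$ built from $I,T_1,\dots,T_N$ by finitely many operations of the forms
$$(U_\lambda,V_\lambda)\mapsto U_\lambda V_\lambda,\qquad (U_\lambda,V_\lambda)\mapsto\lambda_kU_\lambda+(1-\lambda_k)V_\lambda .$$
Examples are $\{S_\gamma\}$, convex combinations and $W$-mappings.

## 2. Main Results

**Theorem 2.1.** *Let $E$ be a Banach space with closed faces, and let $C$ have the hereditary fixed point property. Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F=\bigcap_iF(T_i)\ne\emptyset$, and let $\{W_\lambda\}$ be a composite scheme in these mappings. If $F(W_\mu)=F$ for one $\mu\in[0,1]^\nu$, then $F(W_\lambda)=F$ for every $\lambda\in(0,1)^\nu$.*

*Proof.* Every mapping in a composite scheme is nonexpansive and fixes each point of $F$. Fix $\lambda\in(0,1)^\nu$.

First, we claim the following for every composite scheme $U$. If $p\in F$, $x\in C$ and $\|U_\lambda x-p\|=\|x-p\|>0$, then
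$$U_\mu\big(C\cap L_t(p,x)\big)\subset C\cap L_t(p,U_\lambda x)\quad\text{for all small }t>0. \tag{2.1}$$
We argue by induction on the construction of $U$. For $I$ and for each $T_i$, (2.1) follows directly from nonexpansiveness.

Suppose that $U=U'U''$. Then equality holds throughout
$$\|U'_\lambda U''_\lambda x-p\|\le\|U''_\lambda x-p\|\le\|x-p\|.$$
We obtain (2.1) by applying the induction hypothesis to $U''$ at $x$, and then to $U'$ at $U''_\lambda x$.

Suppose that $U_\lambda=\lambda_kU'_\lambda+(1-\lambda_k)U''_\lambda$. Since $0<\lambda_k<1$, both $U'_\lambda x$ and $U''_\lambda x$ are at distance exactly $\|x-p\|$ from $p$. By the induction hypothesis and Lemma 1.6, for all small $t$ both $U'_\mu$ and $U''_\mu$ map $C\cap L_t(p,x)$ into $C\cap L_t(p,U_\lambda x)$. The latter set is convex, so $U_\mu$ does the same. This proves the claim.

Next, let $x\in F(W_\lambda)$. Lemma 1.3, applied to the function $\|\cdot-x\|$ on the closed set $F$, gives $p\in F$ such that
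$$\|p'-x\|+\|p'-p\|>\|p-x\|,\qquad p'\in F\setminus\{p\}. \tag{2.2}$$
Assume that $x\ne p$. By (2.1), for some $t>0$ the nonempty bounded closed convex set $C\cap L_t(p,x)$ is invariant under $W_\mu$. It therefore contains a point $p'\in F(W_\mu)=F$. This point satisfies $\|p'-p\|=t$ and $\|p'-x\|=\|p-x\|-t$, which contradicts (2.2). Hence $x=p\in F$. ∎

**Theorem 2.2.** *Let $E$ be a Banach space whose unit ball has a face that is not closed. Let $A=\bigcup_{m\ge1}A_m$, where each $A_m\subset[0,1]$ is closed. Then there are a compact convex set $C\ne\{0\}$ containing $0$ and nonexpansive mappings $T_1,T_2,R:C\to C$ fixing $0$ with the following properties.*

(a) *$F(T_1)\cap F(T_2)=\{0\}$, and for every $\gamma\in[0,1]$,*
$$F(S_\gamma)\ne\{0\}\iff\gamma\in A\iff F(\gamma T_1+(1-\gamma)R)\ne\{0\}.$$

(b) *Suppose that $E$ is uniformly smooth, that (C1) holds, and that $\gamma_n\in A_m$ for some fixed $m$ and all large $n$. If $f\in\Pi_C$ and $f(0)\ne0$, then the process (1.1) does not converge to $0$, whatever $x_0$ and $\{\beta_n\}$ are.*

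*Proof.* Take $j,c_1,c_2,v_\gamma$ from Lemma 1.7, and let $C$ be the closed convex hull of $c_1([0,1])\cup c_2([0,1])$. It is a compact subset of $P_j\cap B$. The set
$$Z=\{0\}\cup\bigcup_{m\ge1}\{v_\eta(1/m):\eta\in A_m\}$$
is compact, because its $m$-th piece is compact and consists of vectors of norm $1/m$. For $y\in C$ define the McShane–Whitney type envelope
$$h(y)=\max\Big\{0,\ \max_{w\in Z}\big(\|w\|-\|w-y\|\big)\Big\}.$$
Then $h$ is $1$-Lipschitz and $0\le h(y)\le\|y\|\le1$.

Since $\|w\|-\|y\|=j(w-y)$ for $w,y\in P_j$, a nonzero $y\in C$ satisfies $h(y)=\|y\|$ if and only if $y\le w$ for some $w\in Z$. By (1.3), for $0<t\le1$,
$$h(v_\gamma(t))=t\iff\text{there is }m\text{ with }\gamma\in A_m\text{ and }t\le1/m. \tag{2.3}$$
Now set
$$T_1y=c_1(h(y)),\qquad T_2y=c_2(\|y\|),\qquad Ry=c_2(h(y)).$$
These are nonexpansive self-mappings of $C$ that fix $0$.

(a) By (1.3), the paths $c_1$ and $c_2$ meet only at $0$. Thus $F(T_1)\cap F(T_2)=\{0\}$. Every fixed point of $S_\gamma$ has the form $c_1(t)$, and
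$$S_\gamma c_1(t)=c_1\big(h(v_\gamma(t))\big).$$
So $c_1(t)$ is fixed exactly when $h(v_\gamma(t))=t$. Likewise $\gamma T_1+(1-\gamma)R=v_\gamma\circ h$, and its fixed points are the points $v_\gamma(t)$ with $h(v_\gamma(t))=t$. Both equivalences now follow from (2.3).

(b) Put $t=1/m$, $x=c_1(t)$ and $d_n=\|x_n-x\|^2$. For large $n$, (2.3) gives $S_{\gamma_n}x=x$, and hence $\|y_n-x\|\le\|x_n-x\|$. By Lemma 1.1,
$$d_{n+1}\le(1-\alpha_n)^2d_n+2\alpha_n\langle f(x_n)-x,J(x_{n+1}-x)\rangle .$$
Suppose that $x_n\to0$. Then $d_n\to t^2$. Since $J(x)=tj$ and $f(0)\in P_j$, the duality pairing tends to $t^2-t\|f(0)\|$. It follows that
$$\limsup_{n\to\infty}\frac{d_{n+1}-d_n}{\alpha_n}\le-2t\|f(0)\|<0 .$$
As $\sum\alpha_n=\infty$, this forces $d_n\to-\infty$, which is impossible. ∎

We can now answer the question raised in Section 1.

**Theorem 2.3.** *Let $E$ be uniformly smooth. Fix sequences satisfying (C1) and (C2) with $\beta<1$ and $0<\gamma<1$. The following are equivalent.*

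(a) *Every face of the unit ball of $E$ is closed.*

(b) *For every nonempty closed convex $C\subset E$, every nonexpansive pair $T_1,T_2:C\to C$ satisfying (H), every $f\in\Pi_C$ and every $x_0\in C$, the process (1.1) converges strongly to a common fixed point.*

*When these hold, the limit is the solution of (1.2). When (a) fails, there are a single pair satisfying (H) on a compact convex set and a constant $f$ such that (1.1) never converges to a common fixed point if (C1) holds and $\liminf\gamma_n>0$.*

*Proof.* Assume (a). Condition (H) says that $F(S_0)=F\neq\emptyset$. Theorem 2.1 with $\mu=0$ gives $F(S_\gamma)=F$. Lemma 1.4 then gives (b) and identifies the limit.

If (a) fails, apply Theorem 2.2 with $A_m=[1/m,1]$. Since $0\notin A$, the pair satisfies (H). A sequence with $\liminf\gamma_n>0$ lies eventually in one $A_m$. Thus Theorem 2.2(b) applies to any nonzero constant $f$. ∎

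In a $q$-uniformly smooth space, a quantitative form of (H) makes the condition on faces unnecessary.

**Theorem 2.4.** *Let $1<q\le2$.*

(a) *Let $E$ be $q$-uniformly smooth, and let the nonexpansive pair $T_1,T_2:C\to C$ satisfy (H). Suppose that every point of $F$ has a neighbourhood in $C$ on which*
$$\operatorname{dist}(y,F)\le K\|y-T_1T_2y\|^\theta \tag{2.4}$$
*for some $K>0$ and $\theta>1/q$. Then $F(S_\gamma)=F$ for all $\gamma\in[0,1)$. Consequently, under (C1) and (C2) with $\beta,\gamma<1$, the process (1.1) converges strongly to the solution of (1.2).*

(b) *There is a $q$-uniformly smooth space isomorphic to $\ell_q$ with the following property. For each $\gamma\in(0,1)$, some nonexpansive pair on its unit ball satisfies (H), satisfies (2.4) everywhere with $\theta=1/q$, and has $F(S_\gamma)\ne F$.*

*Proof.* (a) Write $T=T_1T_2$. Let $0<\gamma<1$ and suppose that $x\in F(S_\gamma)\setminus F$. Put $w=T_2x$ and $z=\gamma x+(1-\gamma)w$, so that $x=T_1z$. For $p\in F$,
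$$\|x-p\|\le\|z-p\|\le\gamma\|x-p\|+(1-\gamma)\|w-p\|\le\|x-p\|.$$
Thus $x-p$, $w-p$ and $z-p$ have the same norm $r\ge\operatorname{dist}(x,F)>0$. A norm-one functional $j$ with $j(z-p)=r$ also satisfies $j(x-p)=j(w-p)=r$.

For $v\in E$, the definition of $\rho$ gives
$$
\begin{aligned}
\|x-v\|&\le2r+2r\rho(\|v-p\|/r)-\|(x-p)+(v-p)\|\\
&\le r-j(v-p)+2cr^{1-q}\|v-p\|^q\\
&\le\|w-v\|+M\|v-p\|^q,
\end{aligned}
$$
where $M=2c\operatorname{dist}(x,F)^{1-q}$. Take $v=T_2y$ with $y\in C$, and take the infimum over $p\in F$. Since $\|w-T_2y\|\le\|x-y\|$ and $\operatorname{dist}(T_2y,F)\le\operatorname{dist}(y,F)$, we obtain
$$
\begin{aligned}
\|Ty-x\|&\le\gamma\|T_2y-x\|+(1-\gamma)\|T_2y-w\|\\
&\le\|y-x\|+M\operatorname{dist}(y,F)^q .
\end{aligned}\tag{2.5}
$$

Let $u_t=tx+(1-t)Tu_t$. By Theorem 1.1 and (H), $u_t$ converges to a point of $F$ as $t\to0$. Hence $\varepsilon_t=\|u_t-Tu_t\|=t\|x-Tu_t\|$ is positive for small $t$ and tends to $0$. The point $u_t$ lies on the segment $[x,Tu_t]$, so (2.5) and (2.4) give
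$$\varepsilon_t=\|Tu_t-x\|-\|u_t-x\|\le M\operatorname{dist}(u_t,F)^q\le MK^q\varepsilon_t^{\theta q}$$
for small $t$. This is impossible, because $\theta q>1$. The last assertion of (a) follows from Lemma 1.4.

(b) Let $X=\mathbb R\oplus_q\ell_q$, with norm $|\cdot|$ and unit ball $B_X$. This space is $q$-uniformly smooth. Let $D$ be the closed convex hull of the points $\pm(1,\xi)$ with $\xi\ge0$ coordinatewise and $\|\xi\|_q\le2$. Let $E$ be $X$ with the equivalent norm whose unit ball is $B=\frac12(B_X+D)$.

First we check that $E$ is $q$-uniformly smooth. Let $x=\frac12(b+d)$ have norm one, with $b\in B_X$ and $d\in D$, and let $\phi$ be a norming functional of $x$. Then $\phi$ attains its maximum over $B_X$ at $b$. For $v\in\ker\phi$ we therefore have $|b-2v|\ge1$, and hence $|b+2v|\le1+c'|v|^q$. It follows that $\|x+v\|\le1+c'|v|^q$. Writing $y=\phi(y)x+v$, we deduce
$$\|x\pm y\|\le1\pm\phi(y)+c''\|y\|^q\qquad(\|y\|\le\tfrac12),$$
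with constants independent of $x$. Adding the two inequalities gives $\rho(\tau)\le c''\tau^q$ for $\tau\le\frac12$. For larger $\tau$ it suffices to use $\rho(\tau)\le\tau$.

Next, put $q'=q/(q-1)$. For $0\le\varepsilon\le1$, the functional $(r,\xi)\mapsto r-\varepsilon\xi_k$ is at most $1$ on $D$ and at most $1+\varepsilon^{q'}$ on $B_X$. Hence
$$\|(r,\xi)\|\ge\frac{r-\varepsilon\xi_k}{1+\varepsilon^{q'}} . \tag{2.6}$$
The case $\varepsilon=0$ and the identity $(1,\xi)=\frac12\big((1,0)+(1,2\xi)\big)$ show that $\|(r,\xi)\|=r$ whenever $\xi\ge0$ and $\|\xi\|_q\le r$.

Let $\xi_k(t)$ be the length of $[0,t]\cap[2^{-k},2^{1-k}]$, $k\ge1$. Then $c_1(t)=(t,0)$ and $c_2(t)=(t,\xi(t))$ are isometries of $[0,1]$ into $B$. The point $w=\gamma c_1(1)+(1-\gamma)c_2(1)$ has norm one. On $B$ define
$$T_1y=c_1\big(\max\{0,1-\|w-y\|\}\big),\qquad T_2y=c_2(\|y\|).$$
Both mappings are nonexpansive and fix $0$. Moreover $S_\gamma c_1(1)=T_1w=c_1(1)$.

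Finally, let $y\in B$ with $t=\|y\|>0$, and choose $k\ge1$ with $2^{1-k}\le t<2^{2-k}$. The vector $w-c_2(t)$ has real component $1-t$, and its $k$-th coordinate in $\ell_q$ is $-\gamma2^{-k}\le-\gamma t/4$. Use (2.6) with $\varepsilon=(\gamma t/8)^{q-1}$, and put $\delta=(\gamma t/8)^q$. We get
$$\|w-c_2(t)\|\ge\frac{1-t+2\delta}{1+\delta}\ge1-t+\frac\delta2 .$$
Since $\delta/2\le t$, this gives $\|T_1T_2y\|\le t-\delta/2$. Therefore
$$\|y-T_1T_2y\|\ge\tfrac12(\gamma/8)^q\|y\|^q .$$
So (H) holds with $F=\{0\}$, and (2.4) holds with $\theta=1/q$, although $S_\gamma$ fixes $c_1(1)\ne0$. ∎

We end with some consequences of Theorems 2.1 and 2.2.

**Corollary 2.5.** *Let $E$ be a Banach space. For a nonexpansive pair with $F\neq\emptyset$ on a compact convex subset of $E$, put $A=\{\gamma\in[0,1]:F(S_\gamma)\ne F\}$.*

(a) *If $E$ has closed faces, then either $A\subset\{0,1\}$ or $A=[0,1]$.*

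(b) *Otherwise, the sets $A$ that occur are exactly the $F_\sigma$ subsets of $[0,1]$.*

*Proof.* Part (a) follows from Theorem 2.1. By compactness, the set of $\gamma$ for which $S_\gamma$ has a fixed point at distance at least $1/m$ from $F$ is closed. Hence $A$ is always an $F_\sigma$ set. Theorem 2.2(a) gives the converse in (b). ∎

**Corollary 2.6.** *Let $E$ be uniformly smooth with a non-closed face, and let $A$ be an $F_\sigma$ subset of $(0,1]$. Then there is a nonexpansive pair satisfying (H) with $F=\{0\}$ and having the following property. If $\gamma_n\equiv\gamma$, (C1) and (C2) hold, $\beta<1$ and $f(0)\ne0$, then (1.1) converges to $0$ if and only if $\gamma\notin A$.*

*Proof.* Combine Theorem 2.2 with Lemma 1.4. ∎

For instance, there is such a pair for which a constant weight $\gamma>0$ leads to the common fixed point exactly when $\gamma$ is irrational.

**Corollary 2.7.** *A Banach space $E$ has closed faces if and only if, for every compact convex $C\subset E$, the nonexpansive self-mappings of $C$ with any given fixed point set form a convex set.*

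*Proof.* Suppose that $E$ has closed faces and $F(T_1)=F(T_2)$. This set is nonempty by Schauder's theorem, so Theorem 2.1 applies to $W_\lambda=\lambda T_1+(1-\lambda)T_2$ with $\mu=0$. For the converse, take $T_1$ and $R$ from Theorem 2.2 with $A=\{1/2\}$. ∎

**Corollary 2.8.** *Let $E$ have closed faces and let $C$ have the hereditary fixed point property; in particular, $C$ may be any closed convex set in a finite-dimensional normed space. Let $T_1,\dots,T_N:C\to C$ be nonexpansive with*
$$F(T_N\cdots T_1)=\bigcap_iF(T_i)=:F\ne\emptyset .$$
*Then $F$ is the fixed point set of every convex combination of $T_1,\dots,T_N$ with positive coefficients. It is also the fixed point set of every $W$-mapping $U_N$, where $U_0=I$ and $U_k=\lambda_kT_kU_{k-1}+(1-\lambda_k)I$ with $0<\lambda_k<1$.*

*Proof.* For $U_N$, apply Theorem 2.1 with $\mu=(1,\dots,1)$. Let $S$ be a convex combination with positive coefficients. Write it as a nested two-term combination, and give each factor of $S^N$ its own parameters. This yields a composite scheme that equals $S^N$ at an interior parameter value and $T_N\cdots T_1$ at a vertex of the parameter cube. Theorem 2.1 gives $F\subset F(S)\subset F(S^N)=F$. ∎
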